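\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\WNE}{\mathrm{WNE}}
\newcommand{\Ne}{\mathrm{ne}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\aaa}{\mathcal{A}}
\newcommand{\GG}{\mathcal{G}_{\mathcal{B}}^n}

\title{\LARGE \bf A Short Proof of Indifference at Worst-Case Nash Equilibria in Atomic Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The price of anarchy measures how much efficiency selfish agents can lose in the worst game of a class.
Hill, Collins, and Brown recently studied the class of all atomic congestion games with a given number of agents, basis of cost functions, and linear local tolling mechanism.
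They showed that whenever an equilibrium attains the price of anarchy of this class, each agent's equilibrium action is tied with a unilateral switch to their system-optimal action.
Their proof relies on an exact linear programming characterization of the price of anarchy, strong duality, and complementary slackness.
We prove the theorem directly from the definitions: if some agent has a strict preference, then adding a single resource yields a worse game in the same class.
We also shorten the proof of their linear programming bound on the price of anarchy in terms of the stability margin.
Finally, the added resource shows that when the price of anarchy is finite, any positive stability margin lowers it by at least an explicit factor.
\end{abstract}

\section{Introduction}

When self-interested agents share roads or communication links, their choices can produce much more congestion than is necessary.
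Atomic congestion games~\cite{rosenthal} are a standard model of this situation, and the \emph{price of anarchy} (PoA)~\cite{koutsoupias} measures the loss by comparing equilibrium and optimal system costs in the worst case over a class of games.
The PoA can be bounded by smoothness arguments~\cite{roughgarden}.
It can also be computed exactly by a linear program (LP), which in turn allows a system designer to optimize tolls~\cite{paccagnanUtility, paccagnanTaxes}.

A more recent line of work asks how firmly agents hold to their actions in the worst case.
Seaton and Brown~\cite{seaton} refine smoothness bounds using the \emph{stability margin}, the normalized total amount that agents would lose by switching unilaterally from their equilibrium actions to their optimal ones.
For payoff-maximizing resource allocation games, an LP bound involving this margin and an indifference theorem for worst-case instances appear in~\cite{singh}.
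(Our account of these two papers follows~\cite{hill}.)
Piliouras et al.~\cite{piliouras} study how indifference in the canonical worst-case congestion games affects learning dynamics.

The closest work to ours is that of Hill, Collins, and Brown~\cite{hill}, who prove two theorems for atomic congestion games with linear local tolls.
The first bounds the PoA by an LP that depends on the stability margin.
The second, their fragility theorem, states that in a game attaining the PoA of the whole class, no agent strictly prefers their worst-case equilibrium action to their optimal action.
To prove it, they reduce to games with two actions per agent and encode these games in the LP.
They then import from~\cite{paccagnanUtility} the fact that the LP is exact when the margin is unconstrained, form the dual program, use strong duality to show that its multipliers are positive, and apply complementary slackness.

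The main contribution of this paper is a proof of the fragility theorem that needs none of these steps.
Throughout, we fix the number of agents, a nonnegative cost basis, and a linear local mechanism with nonnegative tolls, and we allow arbitrary action sets, as in~\cite{hill}.
Our results are the following:
\begin{enumerate}
    \item Theorem~\ref{thm:LP} is the LP bound of~\cite{hill}.
    We keep their choice of variables, but apply it directly to an arbitrary game.
    This removes two of their three steps, along with the premise that some game attains the PoA.

    \item Theorem~\ref{thm:indifference} is the fragility theorem of~\cite{hill}.
    We prove it by adding one resource to the game, without using Theorem~\ref{thm:LP} or any other LP.

    \item Proposition~\ref{prop:explicit} repeats the same construction for each agent.
    If the PoA is finite, this gives a strict improvement at every positive stability margin, which~\cite{hill} observes numerically for particular bases and tolls.
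\end{enumerate}

Tuning an agent's incentives with a resource that only they can use is a familiar device in lower-bound constructions (see, e.g.,~\cite{kleer}).
Moreover, the dual constraint used in~\cite[Lemma~3.3]{hill} is the one indexed by such a resource, so the simplest case of our construction is a primal counterpart of that step.
Our observation is that carrying out the perturbation in the game itself makes the LP and its exactness unnecessary.

\section{Model}

We use the model and notation of~\cite{hill}.
A game $G$ has agents $[n] \coloneqq \{1,\ldots,n\}$, a finite set $E$ of resources, and a nonempty action set $\aaa_i \subseteq 2^E$ for each agent $i$.
An \emph{allocation} is an element $a$ of $\aaa \coloneqq \aaa_1 \times \cdots \times \aaa_n$, and the \emph{load} $|a|_e$ counts the agents $i$ with $e \in a_i$.

Fix basis functions $\mathcal{B} = \{b_1,\ldots,b_m\}$, with $b_j : [n] \to \mathbb{R}_{\geq 0}$ and the convention $b_j(0) \coloneqq 0$.
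In~\cite{hill} these are also nondecreasing and convex, but we need neither property.
Resource $e$ has cost function $\ell_e = \sum_{j} \alpha_{e,j} b_j$ with all $\alpha_{e,j} \geq 0$, and the \emph{system cost} is
\begin{equation}
    L(a) \coloneqq \sum_{e \in E} |a|_e \, \ell_e(|a|_e).
\end{equation}
As in~\cite{hill}, $L$ is required to be strictly positive.
Let $\GG$ be the class of all such games.

\subsection{Tolling Mechanisms}

A \emph{linear local tolling mechanism} $T$ is given by functions $\tau_j^\star : [n] \to \mathbb{R}_{\geq 0}$ for $j \in [m]$, and places the toll $\sum_j \alpha_{e,j} \tau_j^\star$ on resource $e$.
With $f_j \coloneqq b_j + \tau_j^\star$, agent $i$ therefore pays
\begin{equation}
    J_i(a) \coloneqq \sum_{e \in a_i} \sum_{j \in [m]} \alpha_{e,j} f_j(|a|_e).
\end{equation}
We set $f_j(0) \coloneqq f_j(n+1) \coloneqq 0$.

\subsection{Nash Equilibrium}

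\begin{definition}
    An allocation $a$ is a \emph{(pure) Nash equilibrium} of $(G,T)$ if $J_i(a) \leq J_i(a_i', a_{-i})$ for all $i \in [n]$ and $a_i' \in \aaa_i$.
\end{definition}
\vspace{2mm}

The set $\aaa^{\NE}$ of equilibria is nonempty~\cite{rosenthal}.
Let $\aaa^{\WNE}$ be the set of maximizers of $L$ on $\aaa^{\NE}$, and $\aaa^{\opt}$ the set of minimizers of $L$ on $\aaa$.
For an equilibrium $a^{\Ne}$ and an allocation $a^{\opt}$, the \emph{slack} of agent $i$ is
\begin{equation}
    \delta_i \coloneqq J_i(a_i^{\opt}, a_{-i}^{\Ne}) - J_i(a^{\Ne}) \geq 0.
\end{equation}

\subsection{Performance Metrics}

The \emph{inefficiency} and the \emph{stability margin} of $(G,T)$ are
\begin{align}
    \rho(G,T) &\coloneqq \frac{\max_{a \in \aaa^{\NE}} L(a)}{\min_{a \in \aaa} L(a)},
    \\ \label{eq:margin}
    \mathcal{S}(G,T) &\coloneqq \max_{a^{\Ne} \in \aaa^{\WNE}} \; \max_{a^{\opt} \in \aaa^{\opt}} \frac{\sum_{i \in [n]} \delta_i}{L(a^{\Ne})}.
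\end{align}
For $S \geq 0$, let $\GG(S,T)$ consist of the games $G \in \GG$ with $\mathcal{S}(G,T) \geq S$, so that $\GG(0,T) = \GG$.
Its price of anarchy is
\begin{equation}
    \PoA(\GG(S,T)) \coloneqq \sup_{G \in \GG(S,T)} \rho(G,T).
\end{equation}
Upper bounds on this quantity are understood to hold vacuously when the class is empty.

\section{Main Results}

This section proves Theorems~3.1 and~3.2 of~\cite{hill} in their original order, and then derives a quantitative form of the latter.
The proofs of the two theorems are independent, so a reader interested only in fragility may go directly to Section~\ref{ssec:indifference}.

\subsection{Every Game Gives a Feasible Point of the Linear Program}

A \emph{type} is a tuple $t = ((x_i,y_i,z_i))_{i \in [n]}$ of zeros and ones, not all zero, with $x_i + y_i + z_i \leq 1$ for each $i$.
It describes a resource by recording whether agent $i$ uses it only in $a^{\Ne}$ ($y_i = 1$), only in $a^{\opt}$ ($z_i = 1$), or in both ($x_i = 1$).
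The loads of this resource in $a^{\Ne}$ and $a^{\opt}$ are then
\begin{equation*}
    Y_t \coloneqq \sum_{i \in [n]} (x_i + y_i), \qquad Z_t \coloneqq \sum_{i \in [n]} (x_i + z_i).
\end{equation*}
Let $\mathcal{I}$ be the set of pairs $(t,j)$ with $t$ a type and $j \in [m]$, and abbreviate
\begin{equation*}
    g_i(t,j) \coloneqq y_i f_j(Y_t) - z_i f_j(Y_t + 1).
\end{equation*}

\begin{theorem}
    \label{thm:LP}
    Let $T$ be a linear local tolling mechanism and let $S \geq 0$.
    Then $\PoA(\GG(S,T)) \leq 1/p^\star$, where $1/0 \coloneqq \infty$ and
    \begin{subequations}
        \label{eq:LP}
        \begin{align}
            \label{eq:LP_obj}
            p^\star \coloneqq \min_{\theta \geq 0} \; & \sum_{(t,j) \in \mathcal{I}} Z_t b_j(Z_t) \theta(t,j)
            \\ \label{eq:LP_ne}
            \text{s.t.} \; & \sum_{(t,j) \in \mathcal{I}} g_i(t,j) \theta(t,j) \leq 0 \quad \forall i \in [n],
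            \\ \label{eq:LP_margin}
            & \sum_{i \in [n]} \sum_{(t,j) \in \mathcal{I}} g_i(t,j) \theta(t,j) \leq -S,
            \\ \label{eq:LP_norm}
            & \sum_{(t,j) \in \mathcal{I}} Y_t b_j(Y_t) \theta(t,j) = 1.
        \end{align}
    \end{subequations}
\end{theorem}
\vspace{2mm}

Since the theorem asserts only an upper bound, it is enough to exhibit one feasible point for each game.
We obtain it by grouping cost coefficients by type, as in~\cite{paccagnanUtility} and in Step~3 of the proof in~\cite{hill}.

\textit{Proof of Theorem~\ref{thm:LP}:}
Let $G \in \GG(S,T)$, and choose $a^{\Ne}$ and $a^{\opt}$ attaining the maximum in~\eqref{eq:margin}.
Each resource $e$ used in either allocation has a type $t(e)$.
Set
\begin{equation*}
    \theta(t,j) \coloneqq \frac{1}{L(a^{\Ne})} \sum_{e \,:\, t(e) = t} \alpha_{e,j} \geq 0.
\end{equation*}
By switching from $a_i^{\Ne}$ to $a_i^{\opt}$, agent $i$ stops paying for the resources with $y_i = 1$ at load $Y_t$, starts paying for those with $z_i = 1$ at load $Y_t + 1$, and pays the same for those with $x_i = 1$.
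The sums in~\eqref{eq:LP_obj}--\eqref{eq:LP_norm} are therefore, in order,
\begin{equation*}
    \frac{L(a^{\opt})}{L(a^{\Ne})}, \qquad -\frac{\delta_i}{L(a^{\Ne})}, \qquad -\mathcal{S}(G,T), \qquad 1.
\end{equation*}
Thus $\theta$ is feasible with objective value $1/\rho(G,T)$, and so $\rho(G,T) \leq 1/p^\star$. \hfill $\blacksquare$

\subsection{A Strict Preference Leaves Room for a Worse Game}
\label{ssec:indifference}

We now turn to the fragility theorem.

\begin{theorem}
    \label{thm:indifference}
    Let $T$ be a linear local tolling mechanism.
    Suppose that $G \in \GG$, $a^{\Ne} \in \aaa^{\NE}$, and $a^{\opt} \in \aaa^{\opt}$ satisfy
    \begin{equation}
        \label{eq:worst}
        \frac{L(a^{\Ne})}{L(a^{\opt})} = \PoA(\GG(0,T)).
    \end{equation}
    Then $J_i(a^{\Ne}) = J_i(a_i^{\opt}, a_{-i}^{\Ne})$ for every $i \in [n]$, and $\mathcal{S}(G,T) = 0$.
\end{theorem}
\vspace{2mm}

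The idea is easiest to see in terms of traffic.
If a driver strictly prefers their equilibrium route to their optimal route, add a short private stretch of road to each of their routes other than the optimal one.
Nobody wishes to move, the equilibrium becomes more costly, and the optimum is unaffected.
This is the case $k = 1$ of the proof below.
The model also allows every basis function to vanish at load one, and in that case the new road is shared with just enough other drivers to make it costly.

\textit{Proof of Theorem~\ref{thm:indifference}:}
Suppose that $\delta_i > 0$ for some agent $i$, so that $a_i^{\Ne} \neq a_i^{\opt}$.
Let $k \in [n]$ be the least load at which some basis function is positive; it exists because $L > 0$.
Choose $j$ with $b_j(k) > 0$, and a set $K$ of $k$ agents containing $i$.
Create a resource $r$ with cost function $\varepsilon b_j$, where $\varepsilon \coloneqq \delta_i / f_j(k) > 0$, and insert it into every action of every agent in $K$, except agent $i$'s action $a_i^{\opt}$.
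Call the resulting game $G'$, and let actions keep their names.
Its system cost satisfies $L' \geq L > 0$, so $G' \in \GG$.

As long as agent $i$ does not play $a_i^{\opt}$, the load on $r$ is $k$, so each agent in $K$ pays exactly $\delta_i$ more than in $G$, and all others pay the same.
Hence every unilateral deviation from $a^{\Ne}$ changes the deviator's cost by the same amount as in $G$, except that of agent $i$ to $a_i^{\opt}$, for which the change is now $\delta_i - \delta_i = 0$.
Thus $a^{\Ne}$ is an equilibrium of $(G',T)$.
The load on $r$ is $k$ in $a^{\Ne}$ and $k-1$ in $a^{\opt}$, and $b_j(k-1) = 0$, so
\begin{equation}
    \label{eq:perturbed}
    \begin{aligned}
        L'(a^{\Ne}) &= L(a^{\Ne}) + \varepsilon k b_j(k), \\
        L'(a^{\opt}) &= L(a^{\opt}).
    \end{aligned}
\end{equation}
It follows that $\rho(G',T) > L(a^{\Ne})/L(a^{\opt})$, contradicting~\eqref{eq:worst}.
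Therefore $\delta_i = 0$ for all $i$.

Finally,~\eqref{eq:worst} forces $\rho(G,T) = \PoA(\GG(0,T))$.
Every pair in $\aaa^{\WNE} \times \aaa^{\opt}$ thus satisfies~\eqref{eq:worst} and has zero slacks, which gives $\mathcal{S}(G,T) = 0$. \hfill $\blacksquare$

\subsection{An Explicit Tradeoff Between Efficiency and Stability}

The construction of $G'$ required only that $a^{\Ne}$ be an equilibrium and that $\delta_i > 0$, so it also applies to games that do not attain the PoA.
With $k$ and $j$ as above,~\eqref{eq:perturbed} shows that it converts slack into system cost at the rate
\begin{equation}
    \label{eq:kappa}
    \kappa \coloneqq \frac{k \, b_j(k)}{f_j(k)} > 0,
\end{equation}
which does not depend on the game.

\begin{proposition}
    \label{prop:explicit}
    Let $T$ be a linear local tolling mechanism, and suppose that $\GG$ is nonempty and $\PoA(\GG(0,T))$ is finite.
    Then, with $\kappa$ as in~\eqref{eq:kappa}, for every $S \geq 0$,
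    \begin{equation}
        \label{eq:explicit}
        \PoA(\GG(S,T)) \leq \frac{\PoA(\GG(0,T))}{1 + \kappa S}.
    \end{equation}
\end{proposition}
\vspace{2mm}

\textit{Proof of Proposition~\ref{prop:explicit}:}
Let $G \in \GG(S,T)$, and choose $a^{\Ne}$ and $a^{\opt}$ attaining the maximum in~\eqref{eq:margin}.
Apply the construction in turn to each agent $i$ with $\delta_i > 0$.
Each application keeps $a^{\Ne}$ an equilibrium, preserves the other agents' slacks and the system cost of $a^{\opt}$, and adds $\kappa \delta_i$ to the system cost of $a^{\Ne}$.
The final game lies in $\GG$, so
\begin{align*}
    \PoA(\GG(0,T)) &\geq \frac{L(a^{\Ne}) + \kappa \sum_{i} \delta_i}{L(a^{\opt})}
    \\
    &\geq (1 + \kappa S) \, \rho(G,T).
\end{align*}
Taking the supremum over $G$ gives~\eqref{eq:explicit}. \hfill $\blacksquare$

\section{Illustrative Example}

We illustrate the construction with $n = 2$, $\mathcal{B} = \{x\}$, and no tolls, so that $k = \kappa = 1$.
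Here $L = J_1 + J_2$, and every resource in use has load one or two.
Hence $J_i(a^{\Ne}) \leq J_i(a_i^{\opt}, a_{-i}^{\Ne}) \leq 2 J_i(a^{\opt})$, and the PoA is at most $2$.

Take resources $e_1, e_2$ with cost $x$ and resources $r_1, r_2$ with cost $cx$, where $c \in [0,1]$.
Give agent $i$ the two actions $a_i^{\Ne} = \{e_i, r_i\}$ and $a_i^{\opt} = \{e_{3-i}\}$.
The equilibria are $a^{\Ne}$, with system cost $2 + 2c$, and the optimum $a^{\opt}$, with system cost $2$.
Both slacks equal $1 - c$, so
\begin{equation*}
    \mathcal{S} = \frac{1-c}{1+c}, \qquad \rho = 1 + c = \frac{2}{1 + \mathcal{S}}.
\end{equation*}
As $c$ grows, the private resources use up the slack, and the game reaches the worst-case ratio $2$ exactly when both agents become indifferent.
In particular,~\eqref{eq:explicit} holds with equality in this class for all $S \in [0,1]$.

\section{Conclusion}

We have given short proofs of both theorems of~\cite{hill} on atomic congestion games with linear local tolls.
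Agents are indifferent in a game attaining the PoA because any slack could be spent on one more resource, which would make the game worse.
The argument uses the freedom to enlarge actions, and so it does not directly apply to subclasses that restrict them, such as singleton or symmetric games.
It would be interesting to know which of these subclasses admit a similar perturbation.

\end{document}
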